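# A short convergence proof for an inertial method for a system of general quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabeen, Macías, Macías-Díaz and Ullah proved the strong convergence of an inertial projection method for a system of general quasi-variational inequalities in a Hilbert space. We give a shorter proof under their hypotheses: relaxed cocoercivity and Lipschitz continuity in the first variable (uniformly in the second), a Lipschitz condition on the projections, restrictions on the step sizes, and control parameters in $[0,1]$ with a divergent sum of relaxation parameters. The proof shows that the maximum of two errors shrinks by an explicit factor at every step, and it needs no lemma on perturbed recursions. It also yields the existence of the solution and an error bound. The summability condition on the inertial terms in the original theorem turns out to follow from the other hypotheses.

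*2020 Mathematics Subject Classification.* 47H10, 47J20, 47J25.

*Key words and phrases.* Quasi-variational inequality, inertial method, relaxed cocoercive mapping, contraction, error bound.

## 1. Introduction

In a quasi-variational inequality, the constraint set moves with the unknown. Such problems are commonly rewritten as fixed-point equations for a projection, which is a contraction when the operator is strongly monotone and Lipschitz continuous and the set moves slowly enough; see Noor and Oettli [9]. Systems of two inequalities were treated by projection methods by Verma [12] for a fixed set, and by Noor and Huang [8] for moving sets.

Inertial methods, which go back to Polyak [10], compute each iterate from two earlier ones. Shehu et al. [11] and Jabeen et al. [6] applied them to quasi-variational inequalities. More recently, Jabeen, Macías, Macías-Díaz and Ullah [7] proposed an inertial method for a system of general quasi-variational inequalities, and their main result [7, Theorem 1] is its strong convergence. Their proof, the only one we know, estimates the two halves of the iteration separately and treats the inertial term as a perturbation. It assumes that these perturbations are summable and concludes with a lemma of Xu [13].

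The purpose of this note is to prove that theorem more simply. The inertial point of [7] is a convex combination of two iterates, so it lies in every ball that contains both. If the error is measured by a suitable maximum, no perturbation appears, and convergence follows from a one-step inequality. Both Xu's lemma and the summability hypothesis can then be discarded. Apart from elementary estimates, we use only the basic properties of projections and Banach's contraction principle.

The ingredients have precedents. The contraction estimate is the standard one, also used in [7]; we merely carry it out once for all the mappings. Reducing a system to a composite mapping is familiar from Ceng et al. [4]. Maxima of recent errors are a classical tool for delayed iterations; see Bertsekas and Tsitsiklis [3] and Feyzmahdavian and Johansson [5, Section 3.1]. The recursions in that section have constant coefficients, whereas the relaxation parameters here may vanish or tend to zero. Yao et al. [14] rewrite an inertial point as a convex combination in their analysis of a different method, for a single inequality and with parameters bounded away from $0$ and $1$. Our contribution is the choice of the error (8) below and the resulting proof.

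## 2. Preliminaries

Let $H\neq\{0\}$ be a real Hilbert space. Let $T_1,T_2:H\times H\to H$ and $g:H\to H$ be mappings, and let $\rho_1,\rho_2>0$. For $u,v\in H$, let $C(u,v)\subset H$ be nonempty, closed and convex. The *system of general quasi-variational inequalities* (SGQVI) asks for $x^*\in C(y^*,x^*)$ and $y^*\in C(x^*,y^*)$ such that

$$
\begin{cases}
\langle \rho_1T_1(y^*,x^*)+x^*-g(y^*),\,g(x)-x^*\rangle\ge0 & \text{whenever } g(x)\in C(y^*,x^*),\\
\langle \rho_2T_2(x^*,y^*)+y^*-g(x^*),\,g(x)-y^*\rangle\ge0 & \text{whenever } g(x)\in C(x^*,y^*).
\end{cases}\tag{1}
$$

In [7], the memberships are printed as $x^*,y^*\in C(x^*,y^*)$. We use those imposed by the fixed-point equations (7)–(8) of that paper, on which its proof rests. Example 3 shows that this correction is necessary.

**Definition 1.** Let $\xi\ge0$ and $r,\eta>0$. A mapping $T:H\times H\to H$ is *$\eta$-Lipschitz continuous* and *relaxed $(\xi,r)$-cocoercive in the first variable* if, for all $u,u',v,v'\in H$, the differences $d=u-u'$ and $e=T(u,v)-T(u',v')$ satisfy, respectively,

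$$
\|e\|\le\eta\|d\|\qquad\text{and}\qquad \langle e,d\rangle\ge-\xi\|e\|^2+r\|d\|^2 .
$$

For a mapping of one variable, the same definition applies with $v,v'$ omitted.

This is the sense in which the terms are used in [7, (16) and (19)]. Example 2 shows that the theorem is false if the inequalities are required only for $v=v'$.

We recall the following classical fact [1, Chapters 3 and 4].

**Lemma 1.** *Let $K\subset H$ be nonempty, closed and convex. The metric projection $\Pi_K$ is nonexpansive. Moreover, $p=\Pi_K[w]$ if and only if $p\in K$ and $\langle p-w,z-p\rangle\ge0$ for all $z\in K$.*

The dependence of the set on its arguments is restricted as in [7].

**Assumption 1.** There is $\upsilon\ge0$ such that

$$
\|\Pi_{C(u,v)}[w]-\Pi_{C(u',v')}[w]\|\le\upsilon\|u-u'\|\qquad\text{for all } u,u',v,v',w\in H.
$$

**Remark 1.** Taking $u=u'$ shows that a mapping which is Lipschitz continuous in the sense of Definition 1 does not depend on its second variable. (See Benhadid [2] for a criticism of this convention.) Assumption 1 has the same consequence for $C$. Under these hypotheses we may therefore write $T_i(u)$ and $C(u)$ without loss of generality.

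## 3. Iterative method

Suppose that $T_1,T_2$ are Lipschitz continuous in the first variable and that Assumption 1 holds. Define

$$
F_i(u)=\Pi_{C(u)}[g(u)-\rho_iT_i(u)],\qquad i=1,2.
$$

If $g$ is onto, then the points $g(x)$ in (1) run through the whole of the respective constraint sets. In that case, Lemma 1 shows that the SGQVI is equivalent to

$$
x^*=F_1(y^*),\qquad y^*=F_2(x^*).\tag{2}
$$

In this notation, Algorithm 1 of [7] reads as follows.

**Algorithm 1.** Given $x_1,y_0,y_1\in H$ and $\Theta_n,\alpha_n\in[0,1]$, put, for $n\ge1$,

$$
\begin{aligned}
\omega_n&=(1-\Theta_n)y_n+\Theta_ny_{n-1},\\
x_{n+1}&=(1-\alpha_n)x_n+\alpha_nF_1(\omega_n),\\
y_{n+1}&=F_2(x_{n+1}).
\end{aligned}
$$

## 4. Convergence analysis

For constants $\xi_i,r_i,\eta_i$ $(i=1,2,3)$, set $\rho_3=1$ and

$$
m_i=r_i-\xi_i\eta_i^2,\qquad c_i=\sqrt{1-2\rho_im_i+\rho_i^2\eta_i^2},\qquad \kappa=c_3+\upsilon,\qquad \theta=\kappa+\max\{c_1,c_2\}.
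$$

Here $\kappa$ is the constant of [7, (14)]. Under the hypotheses below, the radicands are nonnegative by (5).

**Theorem 1.** *For $i=1,2$, let $T_i$ be relaxed $(\xi_i,r_i)$-cocoercive and $\eta_i$-Lipschitz continuous in the first variable. Let $g$ be relaxed $(\xi_3,r_3)$-cocoercive and $\eta_3$-Lipschitz continuous. Suppose that*

**i.** *Assumption 1 holds;*

**ii.** *$\kappa<1$ and, for $i=1,2$,*

$$
m_i>\eta_i\sqrt{\kappa(2-\kappa)},\qquad \left|\rho_i-\frac{m_i}{\eta_i^2}\right|<\frac{\sqrt{m_i^2-\eta_i^2\kappa(2-\kappa)}}{\eta_i^2};\tag{3}
$$

**iii.** *$\Theta_n,\alpha_n\in[0,1]$ for all $n\geq1$, and $\sum_{n=1}^\infty\alpha_n=\infty$.*

*Then $\theta<1$, the SGQVI (1) has exactly one solution $(x^*,y^*)$, and the iterates of Algorithm 1 converge strongly to it. More precisely, for $n\ge2$,*

$$
\max\{\|x_n-x^*\|,\|y_{n-1}-y^*\|\}\le\max\{\|x_2-x^*\|,\|y_1-y^*\|\}\,\exp\Big(-(1-\theta)\sum_{k=2}^{n-1}\alpha_k\Big).\tag{4}
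$$

*Proof.* **Contraction.** Write $T_3=g$. For $i=1,2,3$, with $d=u-u'$ and $e=T_i(u)-T_i(u')$, Definition 1 gives

$$
\|d-\rho_ie\|^2\le(1-2\rho_ir_i)\|d\|^2+(2\rho_i\xi_i+\rho_i^2)\|e\|^2\le(1-2\rho_im_i+\rho_i^2\eta_i^2)\|d\|^2.\tag{5}
$$

Thus $I-\rho_iT_i$ is $c_i$-Lipschitz. For $i=1,2$, the mapping $g-\rho_iT_i=(I-\rho_iT_i)-(I-g)$ is therefore $(c_i+c_3)$-Lipschitz. Changing first the projected point (Lemma 1) and then the set (Assumption 1), we get

$$
\|F_i(u)-F_i(u')\|\le(c_i+c_3)\|u-u'\|+\upsilon\|u-u'\|\le\theta\|u-u'\|.\tag{6}
$$

Squaring the second inequality in (3) gives $\rho_i^2\eta_i^2-2\rho_im_i<\kappa^2-2\kappa$, that is,

$$
c_i^2<(1-\kappa)^2,\qquad i=1,2.\tag{7}
$$

Since $\kappa<1$, it follows that $\theta<1$.

**The solution.** As $c_3<1$, the mapping $u\mapsto u-g(u)+z$ is a contraction for each $z\in H$. By Banach's principle it has a fixed point, so $g$ is onto and (1) is equivalent to (2). System (2) has exactly one solution, because $F_1\circ F_2$ is a contraction.

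**Convergence.** For $n\ge2$, put

$$
E_n=\max\{\|x_n-x^*\|,\ \|y_{n-1}-y^*\|\}.\tag{8}
$$

Since $y_n=F_2(x_n)$, inequality (6) gives $\|y_n-y^*\|\le\theta E_n$. Hence both $y_n$ and $y_{n-1}$ lie within $E_n$ of $y^*$, and so does their convex combination $\omega_n$. By (6) again,

$$
\|x_{n+1}-x^*\|\le(1-\alpha_n)E_n+\alpha_n\theta E_n .
$$

The right-hand side is at least $\theta E_n$, so it bounds $\|y_n-y^*\|$ as well. Therefore

$$
E_{n+1}\le\big(1-(1-\theta)\alpha_n\big)E_n.\tag{9}
$$

Iterating and using $1-t\le e^{-t}$ gives (4), whose right-hand side tends to $0$ by **iii**. $\square$

Theorem 1 contains [7, Theorem 1], which assumes in addition that a solution exists and that $\sum_n\Theta_n\|y_n-y_{n-1}\|<\infty$. The latter condition was not used above, and in fact it always holds.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\sum_{n=1}^\infty\|y_n-y_{n-1}\|<\infty$.*

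*Proof.* For $n\ge2$, both $x_n$ and $F_1(\omega_n)$ lie within $E_n$ of $x^*$. By (6) and (9),

$$
\|y_{n+1}-y_n\|\le\|x_{n+1}-x_n\|=\alpha_n\|F_1(\omega_n)-x_n\|\le2\alpha_nE_n\le\frac{2(E_n-E_{n+1})}{1-\theta}.
$$

The last terms telescope. $\square$

The special cases considered in [7, Theorems 2–5] are obtained by choosing the constants. None of them needs the summability condition.

**I.** For strongly monotone mappings, take $\xi_1=\xi_2=\xi_3=0$.

**II.** For $g=I$, take $(\xi_3,r_3,\eta_3)=(0,1,1)$, so that $\kappa=\upsilon$.

**III.** For a fixed set $C$, take $\upsilon=0$, so that $\kappa=c_3$.

**IV.** For $g=I$ and a fixed set, $\kappa=0$, and (3) becomes $0<\rho_i<2m_i/\eta_i^2$.

## 5. Numerical examples

The following examples can be computed exactly and play no part in the proof. In all of them, $H=\mathbb R$ and $g=I$. The first shows that (9) can hold with equality.

**Example 1.** Let $C\equiv\mathbb R$, $T_1(u,v)=T_2(u,v)=u$ and $\rho_1=\rho_2=1-t$, where $0<t<1$. With $(\xi_i,r_i,\eta_i)=(0,1,1)$ and $\upsilon=0$, we have $\theta=t$, $F_i(u)=tu$ and $x^*=y^*=0$. Take $\alpha_n=1$, $x_1=y_0=1$ and $y_1=t$.

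If $\Theta_n=1$ for all $n$, then $x_n=t^{n-1}$ and $y_n=t^n$, so $E_{n+1}=\theta E_n$. If $\Theta_n=0$ for all $n$, then $y_n=t^{2n-1}$. In particular, the hypotheses of Theorem 1 do not guarantee that the inertial term accelerates the method.

The other two examples justify the conventions of Section 2. In both, $(\xi_i,r_i,\eta_i)=(1,2,1)$ and $\rho_i=1$ for all $i$, and $\upsilon=1/2$. Then $\kappa=1/2$ and (3) holds.

**Example 2.** Let $C\equiv\mathbb R$ and $T_1(u,v)=T_2(u,v)=u-2v$. The inequalities of Definition 1 hold when $v=v'$, and $(0,0)$ is the only solution of (1). With $\alpha_n=1$ and $\Theta_n=0$, the two-variable form of the algorithm in [7] gives

$$
x_{n+1}=\omega_n-T_1(\omega_n,x_n)=2x_n,
$$

which diverges whenever $x_1\ne0$.

**Example 3.** Let $C(u,v)=[u/2,\infty)$, $T_1(u,v)=u$ and $T_2(u,v)=u-1$. The inequalities in (1) become

$$
x^*(z-x^*)\ge0\quad\text{for } z\ge y^*/2,\qquad (y^*-1)(z-y^*)\ge0\quad\text{for } z\ge x^*/2.
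$$

Both $(0,1)$ and $(1/2,1)$ satisfy them together with $x^*,y^*\in C(x^*,y^*)$. Uniqueness therefore fails with the memberships as printed in [7]. Of these two pairs, only $(1/2,1)$ satisfies $x^*\in C(y^*,x^*)$.

## 6. Conclusion

The convergence theorem of [7] follows from one contraction estimate and the one-step inequality (9). The same argument gives existence and an error bound, and it shows that the summability hypothesis is redundant. It relies on $\omega_n$ lying between $y_{n-1}$ and $y_n$, as it does in [7], and makes no assertion about extrapolation beyond $y_n$. Like the original theorem, it does not cover mappings that truly depend on their second variable.
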